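# Signed Weights for Ensemble Filters: Accuracy to All Orders, Uniformly in Time and Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a nonlinear state equation, the large ensemble limit of the ensemble Kalman filter (EnKF) is not the Bayesian filter. Importance weights restore the correct limit, but they collapse in high dimension. We ask whether some other weights can remove the bias at a cost polynomial in the dimension. The drift is a stable linear map plus an arbitrary map with small Lipschitz constant $\varepsilon$. The constant $\varepsilon$ does not decrease with the dimension, and no spatial structure is assumed.

We first show that no weighting of the EnKF elements succeeds. For every small $\varepsilon$, and for ensemble sizes up to exponential in the dimension, every such estimator can be asymptotically as bad as a constant guess after two time steps. We then show that explicit signed weights, attached to elements that are never corrected, do succeed. With $d$ observations per step, $C_\delta\, d^{\,r}$ elements approximate the Bayesian expectation of any given bounded test function within $\delta$, uniformly in time and in the state dimension. This holds for all $\delta\ge\exp(-c/\sqrt\varepsilon)$, hence to all orders in $\varepsilon$. When $\delta$ is at least a fixed power of $\varepsilon$, the exponent $r$ is of order $\log(1/\delta)$, which is optimal among all weightings of this ensemble. The proof rests on a dimension-free polynomial approximation theorem for conditional expectations, which does not require log-concavity.

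**Key-words:** sequential data assimilation, ensemble Kalman filter, Bayesian filter, signed weights, curse of dimensionality, polynomial approximation.

## 1 Introduction

Le Gland, Monbet and Tran [11] proved that the EnKF converges at rate $1/\sqrt N$, and that its limit in general differs from the Bayesian filter. They proposed to repair it by attaching weights to the elements, and they noted that weights are also what makes particle filters collapse in high dimension. This leaves open whether a weighted ensemble can avoid both defects.

Several parts of the picture are now known. Weighted versions of the EnKF are developed in [15, 10], and their consistency in fixed dimension is proved in [10] under a finite variance condition. Importance weights typically require exponentially many elements, even with the optimal proposal or the EnKF as proposal [18, 19, 13]. The unweighted EnKF is accurate when the drift is close to an affine map in the supremum norm [4], with constants depending on the dimension and the horizon. For a nonlinearity of size $\varepsilon$ in each of $m$ coordinates, that distance is $\varepsilon\sqrt m$. Bounds uniform in time and dimension hold for block particle filters [16], which require a known graph of weak local interactions and apply to local test functions.

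Here only the Lipschitz constant of the nonlinearity is small. It may couple all the coordinates, it is accessed only through model runs, and the test function may depend on the whole state.

### 1.1 EnKF as an importance distribution

Consider the system
$$X_k=f_k(X_{k-1})+W_k\in\mathbb R^m,\qquad Y_k=H_kX_k+V_k\in\mathbb R^d,\qquad k\ge1, \tag{1}$$
where $X_0=W_0$ and the $W_k,V_k$ are independent standard Gaussian vectors. A system with Gaussian initial condition and invertible covariance matrices takes this form after affine changes of coordinates. The Bayesian filter is $\mu_n(\phi)=\mathbb E[\phi(X_n)\mid Y_{1:n}]$.

The EnKF uses independent copies $W_k^i,V_k^i$ of the noises, for $i=1,\dots,N$. It starts from $X_0^{i,a}=W_0^i$ and iterates
$$X_k^{i,f}=f_k(X_{k-1}^{i,a})+W_k^i,\qquad X_k^{i,a}=X_k^{i,f}+K_k^N\,(Y_k-H_kX_k^{i,f}-V_k^i). \tag{2}$$
Here $K_k^N=P_k^NH_k^*(H_kP_k^NH_k^*+I)^{-1}$, and $P_k^N$ is the empirical covariance matrix of the forecast elements. The first question is whether these elements can be weighted so as to approximate $\mu_n$, with $N$ polynomial in the dimension.

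### 1.2 A free ensemble with signed weights

Setting the gain to zero in (2) gives the *free ensemble*: independent copies $(X^i,Y^i)$, $i=1,\dots,N$, of the true system, to which we give the index $0$. Fix a degree $r$ and a window length $T$. At time $n$, let $y^i=Y^i_{n-T+1:n}$, omitting times smaller than $1$. Let $\mathcal P_r$ denote the polynomials of degree at most $r$. Let $(h_{ij})_{0\le i,j\le N}$ be the matrix of the orthogonal projection of $\mathbb R^{N+1}$ onto
$$\{(p(y^0),\dots,p(y^N)):\ p\in\mathcal P_r\}.$$
This space has dimension at most
$$D=\binom{Td+r}{r}\le(Td+1)^r.$$
Define
$$\mu_n^N=\sum_{i=1}^Nw_n^i\,\delta_{X_n^i},\qquad w_n^i=(1-h_{00})\,h_{0i}+\frac{1-(1-h_{00})^2}{N}. \tag{3}$$
The weights sum to one, since $\sum_{i\ge0}h_{0i}=1$, but they can be negative. They depend only on the perturbed residuals $y^0-y^i$. One time step costs $N$ model evaluations and one least squares problem with $D$ unknowns.

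When $h_{00}<1$, the numbers $h_{0i}/(1-h_{00})$ are the weights of least norm and total mass one under which the residuals have vanishing moments of orders $1,\dots,r$. They are calibration weights in the sense of [6], and (3) stabilizes them by the device of Forster and Warmuth [7]. Degree one essentially gives the mean of the ensemble smoother [12]. Polynomial updates of higher degree are also known, see for instance [9, 5].

What has to be proved is that $r$ and $T$ can be chosen independently of the dimension and of time. Polynomial approximation of conditional expectations is studied in [2] for scalar channels. Dimension-free approximation of Lipschitz functions is known for product measures and for strongly log-concave measures, see [3, 8]. Neither structure is available here, and in general low-degree polynomials can be far from the conditional expectation in high dimension [17].

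For a stable linear drift with an $\varepsilon$-Lipschitz perturbation, we obtain the following answers.

- No weighting of the EnKF elements, of either sign, overcomes the curse of dimensionality (Theorem 2.2).
- If $\varepsilon\log^2(1/\delta)\le c$, there are $r$ and $T$, independent of $m$, $d$ and $n$, such that (Theorem 5.2)
$$\sup_{n\ge1}\ \sup_{|\phi|\le1}\ \big(\mathbb E|\mu_n^N(\phi)-\mu_n(\phi)|^2\big)^{1/2}\le2\delta+6\sqrt{(Td+1)^r/N}.$$
- When $\delta$ is at least a fixed power of $\varepsilon$, one can take $r=O(\log(1/\delta))$. No weighting of the free ensemble achieves an exponent of smaller order, and negative weights are necessary (Proposition 5.3).

Section 2 gives the assumptions and the negative result. Section 3 contains the approximation theorem, which is the main step. Section 4 shows that remote observations can be discarded. Section 5 combines these estimates, and Section 6 discusses what remains open.

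In contrast with [11], the observations are random and generated by (1), and expectations include them. We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $\|\cdot\|$ for the operator norm of a matrix, and $\|\cdot\|_q$ for the $\mathbb L^q$ norm. We use the Gaussian Poincaré and concentration inequalities, and the standard properties of Hermite expansions.

## 2 A priori estimates, and limits of reweighting

### 2.1 A priori estimates

Let $\Lambda\ge1$ and $0<\varepsilon\le1/(2\Lambda)$. The positive results hold under either of two assumptions.

**Assumption A (weak nonlinearity).** We have $\|H_k\|\le\Lambda$ and $f_k(x)=A_kx+b_k(x)$, where $b_k$ is $\varepsilon$-Lipschitz. The solutions of $x_0=w_0$, $x_k=A_kx_{k-1}+w_k$ satisfy
$$\sum_{k\le n}|x_k|^2\le\Lambda^2\sum_{k\le n}|w_k|^2\qquad\text{for all }n.$$

**Assumption B (weak observations).** The drift $f_k$ is $(1-1/\Lambda)$-Lipschitz, and $\|H_k\|\le\varepsilon$.

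The stability condition in Assumption A holds if $\|A_k\|\le1-1/\Lambda$. On a finite horizon it holds for any bounded matrices $A_k$, with $\Lambda$ independent of the dimension. The weights (3) do not use the decomposition of $f_k$.

**Lemma 2.1** *Under either assumption, with $W=W_{0:n}$ and $V=V_{1:n}$,*
$$Y_{1:n}=GW+\beta(W)+V,\qquad\|G\|\le\Lambda^2,\qquad\operatorname{Lip}(\beta)\le2\Lambda^3\varepsilon.$$
*Moreover $Y_{1:n}$ and each $f_k(X_{k-1})$, $k\le n$, are $B$-Lipschitz functions of $(W,V)$, with $B=3\Lambda^2$.*

**Proof.** Write $X=X_{0:n}$ and $HX=(H_kX_k)_{1\le k\le n}$. Under Assumption A we have $X=\mathcal L(W+b(X))$, where $\mathcal L$ is linear with $\|\mathcal L\|\le\Lambda$, and $b(X)=(0,b_1(X_0),\dots,b_n(X_{n-1}))$. Two trajectories therefore satisfy
$$|X-X'|\le\Lambda|W-W'|+\Lambda\varepsilon|X-X'|,$$
so $X$ is $2\Lambda$-Lipschitz in $W$. Take $G=H\mathcal L$ and $\beta=H\mathcal L\,b(X)$.

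Under Assumption B we have $|X-X'|\le|W-W'|+(1-1/\Lambda)|X-X'|$, so $X$ is $\Lambda$-Lipschitz. Take $G=0$ and $\beta=HX$.

The last claim follows from $Y_{1:n}=HX+V$ and $f_k(X_{k-1})=X_k-W_k$. □

### 2.2 No weights can repair the EnKF

Call an estimator of $\mu_2(\phi)$ *EnKF-based* if it is a measurable function of $Y_1,Y_2$, of the simulated noises, of additional independent randomness, and of the values $f_2(X_1^{i,a})$, $i=1,\dots,N$. It may use complete knowledge of $f_1,H_1,H_2$. This covers every weighting and resampling of the elements (2) that uses no other evaluation of $f_2$.

**Theorem 2.2** *There are absolute constants $\varepsilon_0,c,C>0$ with the following property. For $0<\varepsilon\le\varepsilon_0$ and $d\ge1$, there are a function $|\phi|\le1$ and two models, indexed by $\theta=\pm1$, which satisfy Assumption A with $\Lambda=2$ and differ only in $f_2$, such that if*
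$$Cd/\varepsilon^2\le N\le\exp(c\,\varepsilon^2d),$$
*then every EnKF-based estimator $\widehat\phi$ satisfies*
$$\max_{\theta=\pm1}\ \mathbb E_\theta|\widehat\phi-\mu_2(\phi)|\ge1-C\exp(-c\,\varepsilon^4d).$$

For comparison, the constant estimator $0$ has error at most $1$.

**Proof.** The state is $(x,z)\in\mathbb R^d\times\mathbb R$, and $H_k(x,z)=x$. Let $g(t)=t/2+\varepsilon(\cos t-e^{-1/2})$ and
$$f_1(x,z)=(g(x_1),\dots,g(x_d),0),\qquad f_2(x,z)=(0,\theta\varepsilon h(x)),\qquad f_k=0\ \text{ for }k\ge3,$$
where the $1$-Lipschitz function $h$ is chosen below. Take $\phi(x,z)=\operatorname{sign}z$.

*Separation of the truth from the elements.* Let $x^0$ and $x^i$ be the $x$-components of $X_1$ and $X_1^{i,f}$. Their coordinates are i.i.d. and centered, with variance $P=5/4+O(\varepsilon^2)$. For a standard Gaussian variable $\xi$ we have $\mathbb E[e^{\mathrm it\xi/2}\cos\xi]=e^{-1/2-t^2/8}\cosh(t/2)$. Hence their characteristic function is
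$$\varphi(t)=e^{-5t^2/8}\big(1+\mathrm i\varepsilon e^{-1/2}\,t\,(\cosh(t/2)-1)\big)+O(\varepsilon^2),\qquad|t|\le1.$$
As in [11], introduce substitute elements, built with the limiting gain $\kappa=P/(1+P)=5/9+O(\varepsilon^2)$:
$$\bar x^i=x^i+\kappa(Y_1-x^i-V_1^i)=(1-\kappa)x^i+\kappa x^0+\kappa(V_1-V_1^i).$$
The characteristic function of one of their coordinates, at $t=1$, is $\varphi(1-\kappa)\varphi(\kappa)e^{-\kappa^2}$. Taking imaginary parts gives
$$\mathbb E\sin x_1^0-\mathbb E\sin\bar x_1^i=\varepsilon e^{-9/8}\Big(\cosh\tfrac12-\tfrac49\cosh\tfrac29-\tfrac59\cosh\tfrac5{18}\Big)+O(\varepsilon^2),$$
and the bracket is positive. For small $\varepsilon$, the $1$-Lipschitz function $\zeta(x)=d^{-1/2}\sum_j\sin x_j$ thus satisfies
$$\mathbb E\zeta(x^0)-\mathbb E\zeta(\bar x^1)\ge4a\varepsilon\sqrt d$$
for an absolute constant $a>0$. Define
$$h(x)=\big(\zeta(x)-\mathbb E\zeta(\bar x^1)-2a\varepsilon\sqrt d\big)_+.$$
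By Gaussian concentration, outside an event of probability $CNe^{-c\varepsilon^2d}$ we have, for all $i$,
$$h(x^0)\ge a\varepsilon\sqrt d,\qquad\zeta(\bar x^i)\le\mathbb E\zeta(\bar x^1)+a\varepsilon\sqrt d,\qquad|Y_1-x^i-V_1^i|\le C\sqrt d.$$

*Passage to the empirical gain.* For $N\ge d$, the empirical covariance matrix $P^N$ of the sub-Gaussian vectors $x^1,\dots,x^N$ satisfies $\|P^N-PI\|\le C\sqrt{d/N}$, outside an event of probability $Ce^{-d}$. This follows from [20, Theorem 4.6.1] and concentration of the empirical mean. The $x$-block of $K_1^N$ is $I-(I+P^N)^{-1}$, which is within $\|P^N-PI\|$ of $\kappa I$. The $x$-component of $X_1^{i,a}$ is therefore within $Cd/\sqrt N\le a\varepsilon\sqrt d$ of $\bar x^i$, by the lower bound on $N$. Hence $f_2(X_1^{i,a})=0$ for all $i$.

*Conclusion.* Realize both models with the same noises. Their observations coincide. Outside the exceptional events the two estimates coincide as well, so their distances to $+1$ and to $-1$ add up to at least $2$. On the other hand, the $z$-component of $X_2$ is $\theta\varepsilon h(x^0)$ plus a standard Gaussian variable, so
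$$\mathbb E_\theta|\mu_2(\phi)-\theta|\le\mathbb E_\theta|\phi(X_2)-\theta|\le CNe^{-c\varepsilon^2d}+2e^{-a^2\varepsilon^4d/2}.$$
The result follows after adjusting the constants. □

The failure is thus caused by the correction step, which moves every element out of the region where the true state lies. The free ensemble has the same law as the truth, and does not have this defect.

## 3 Control of the polynomial approximation

This section concerns a single observation vector, and all dimensions are arbitrary.

**Theorem 3.1** *Let $Y=G\Theta+\beta(\Theta)+V$, where $\Theta,V$ are independent standard Gaussian vectors and $\operatorname{Lip}(\beta)\le\alpha/2$. Let $\nu\ge\max(2,1+\|G\|^2)$ be an integer. Suppose that the real number $\lambda$ and the integer $r$ satisfy*
$$\lambda\ge7,\qquad r\ge9\nu^2\lambda,\qquad(r+1)\,\alpha\le e^{-2\lambda}. \tag{4}$$
*Then for every square integrable function $F$ of $\Theta$,*
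$$\inf_{p\in\mathcal P_r}\big\|\mathbb E[F\mid Y]-p(Y)\big\|_2\le\exp\Big(-\frac{\sqrt{r\lambda}}{24\,\nu}\Big)\,\|F\|_2.$$

The Euclidean size of $\beta$ can grow with the dimension, and the law of $Y$ can then be almost singular with respect to that of the linear model. The proof therefore compares spaces of polynomials instead of probability distributions. One differentiation changes this comparison by $O(\alpha)$ in any dimension (Lemma 3.2). A dimension count then splits every polynomial into a low part and a high part (Lemma 3.3). Applying this splitting at many degrees multiplies the gains.

### 3.1 Effect of one derivative

Let $\Sigma=GG^*+I$, so that $I\le\Sigma\le\nu I$. We may write
$$V=(I-\Sigma/\nu)^{1/2}V'+(\Sigma/\nu)^{1/2}V'',$$
with $\Theta,V',V''$ independent standard Gaussian vectors. The vector $G\Theta+(I-\Sigma/\nu)^{1/2}V'$ has covariance matrix $\Sigma'=(1-1/\nu)\Sigma\ge I/2$. Multiply $Y$ by $\Sigma'^{-1/2}$, which preserves $\mathcal P_r$, and make an orthogonal change of variables from $(\Theta,V')$ to $(S,\xi)$. The model becomes
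$$Y=Z+\sigma V'',\qquad Z=S+\widetilde\beta(S,\xi),\qquad\sigma^2=\frac1{\nu-1},\qquad\operatorname{Lip}(\widetilde\beta)\le\alpha. \tag{5}$$
Here $S,\xi,V''$ are independent standard Gaussian vectors, and $F$ is a function of $(S,\xi)$.

For tensor-valued polynomials, write $\langle h,h'\rangle=\mathbb E[h(Z)\cdot h'(Z)]$ and $\|h\|^2=\langle h,h\rangle$. For fixed $\xi$ the map $S\mapsto Z$ is bi-Lipschitz, so $Z$ has a density and this is a norm. Let $\Pi_s$ be the orthogonal projection in $\mathbb L^2$ onto the polynomials of degree at most $s$ **in $S$**, acting componentwise, with $\Pi_{-1}=0$. Set
$$e_s^-(h)=\|\Pi_sh(Z)\|_2^2,\qquad e_s^+(h)=\|h\|^2-e_s^-(h),\qquad\vartheta_s(h)=\frac{e_s^-(h)}{\|h\|^2}\quad(h\ne0).$$

**Lemma 3.2** *For $0\le s\le r$ and every tensor-valued polynomial $h$,*
$$s\,e_s^-(h)\ge e_{s-1}^-(\nabla h)-2\alpha\|\nabla h\|^2, \tag{6}$$
$$(s+1)\,e_s^+(h)\le e_{s-1}^+(\nabla h)+4\alpha\|\nabla h\|^2. \tag{7}$$
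*If $\nabla h\ne0$, then*
$$\vartheta_{s-1}(\nabla h)\le\vartheta_s(h)+4\alpha. \tag{8}$$

**Proof.** The variable $\Phi=h(Z)$ belongs to the Gaussian Sobolev space in $(S,\xi)$, and the chain rule gives
$$|\partial_S\Phi-\nabla h(Z)|\le\alpha|\nabla h(Z)|,\qquad|\partial_\xi\Phi|\le\alpha|\nabla h(Z)|.$$
The Hermite expansion shows that $\Pi_{s-1}\partial_S\Phi=\partial_S\Pi_s\Phi$, and that this variable has squared norm at most $s\,e_s^-(h)$. Its norm is at least $e_{s-1}^-(\nabla h)^{1/2}-\alpha\|\nabla h\|$. This proves (6).

Each Hermite term of $(I-\Pi_s)\Phi$ has degree at least $s+1$ in $S$, or degree at least $1$ in $\xi$. Therefore
$$\begin{aligned}(s+1)\,e_s^+(h)&\le\|(I-\Pi_{s-1})\partial_S\Phi\|_2^2+(s+1)\|\partial_\xi\Phi\|_2^2\\&\le\big(e_{s-1}^+(\nabla h)^{1/2}+\alpha\|\nabla h\|\big)^2+(s+1)\alpha^2\|\nabla h\|^2.\end{aligned}$$
Since $(s+1)\alpha\le1$, this proves (7).

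Write $\vartheta=\vartheta_s(h)$, $\vartheta'=\vartheta_{s-1}(\nabla h)$ and $Q=(s+1)\|h\|^2/\|\nabla h\|^2$. We have shown that $Q\vartheta\ge\vartheta'-2\alpha$ and $Q(1-\vartheta)\le1-\vartheta'+4\alpha$. Hence
$$(1-\vartheta)(\vartheta'-2\alpha)\le Q\vartheta(1-\vartheta)\le\vartheta(1-\vartheta'+4\alpha),$$
which gives $\vartheta'\le\vartheta+2\alpha+2\alpha\vartheta$, and (8) follows. □

### 3.2 Splitting into low and high degrees

Put $\eta=e^{-\lambda}$, so that $(r+1)\alpha\le\eta^2\le e^{-14}$.

**Lemma 3.3** *Let $s\le r$. Every polynomial $u$ can be written $u=p+w$ with $p\in\mathcal P_s$, in such a way that*
$$|\langle\nabla^jp,\nabla^jw\rangle|\le4\eta\,\|\nabla^jp\|\,\|\nabla^jw\|\qquad\text{for all }j\ge0, \tag{9}$$
*and, for $0\le j\le j'\le s$,*
$$\|\nabla^{j'}p\|^2\le4\,\frac{(s-j)!}{(s-j')!}\,\|\nabla^jp\|^2,\qquad\frac{(s-j)!}{(s-j')!}\,\|\nabla^jw\|^2\le4\,\|\nabla^{j'}w\|^2. \tag{10}$$

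**Proof.** Every nonzero tensor-valued polynomial $h$ of degree at most $t\le r$ satisfies $\vartheta_t(h)\ge1-4t\alpha$. This is clear for constants, and follows in general from (8) by induction on $t$.

In particular, the linear map $p\mapsto\Pi_sp(Z)$ is injective on $\mathcal P_s$. Its values are polynomials of degree at most $s$ in $S$. Since $S$ and $Z$ have the same dimension, the map is onto that space. We can thus choose $p\in\mathcal P_s$ such that $w=u-p$ satisfies $e_s^-(w)=0$.

Apply the bound of the first paragraph to $\nabla^jp$, and apply (8) repeatedly to $w$. For $j\le s$ this gives
$$e_{s-j}^+(\nabla^jp)\le4\eta^2\|\nabla^jp\|^2,\qquad e_{s-j}^-(\nabla^jw)\le4\eta^2\|\nabla^jw\|^2. \tag{11}$$
Splitting the inner product along $\Pi_{s-j}$ and its complement proves (9) for $j\le s$. For $j>s$ we have $\nabla^jp=0$.

By (11), $\|\nabla^jp\|^2\le2e_{s-j}^-(\nabla^jp)$ and $\|\nabla^jw\|^2\le2e_{s-j}^+(\nabla^jw)$. For $j<s$, inequalities (6) and (7) then yield
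$$(1-4\alpha)\,e_{s-j-1}^-(\nabla^{j+1}p)\le(s-j)\,e_{s-j}^-(\nabla^jp),$$
$$(s-j)\,e_{s-j}^+(\nabla^jw)\le(1+8\alpha)\,e_{s-j-1}^+(\nabla^{j+1}w).$$
Iterating, and using $(1-4\alpha)^{-s}\le2$ and $(1+8\alpha)^s\le2$, proves (10). □

### 3.3 Iteration over the degrees

**Proof of Theorem 3.1.** We work with the model (5).

*Duality.* Polynomials are dense in $\mathbb L^2$ for the law of $Y$, which has Gaussian tails. It therefore suffices to bound $\mathbb E[F\psi(Y)]$ when $\psi$ is a polynomial such that $\|\psi(Y)\|_2=1$ and $\mathbb E[\psi(Y)\chi(Y)]=0$ for all $\chi\in\mathcal P_r$. Let $u(z)=\mathbb E\psi(z+\sigma V'')$. Then
$$\mathbb E[F\psi(Y)]=\mathbb E[Fu(Z)]\le\|F\|_2\,\|u\|,$$
and it remains to bound $\|u\|$.

If $v(z)=\mathbb E\chi(z+\sigma V'')$, the Hermite expansion in $V''$ gives
$$\mathbb E[\psi(Y)\chi(Y)]=\langle u,v\rangle_*:=\sum_{j\ge0}\frac{\sigma^{2j}}{j!}\,\langle\nabla^ju,\nabla^jv\rangle.$$
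The map $\chi\mapsto v$ is a bijection of $\mathcal P_r$. Hence $\|u\|_*=1$, and $\langle u,p\rangle_*=0$ for all $p\in\mathcal P_r$. Define
$$a_j(h)=\frac{\sigma^j\|\nabla^jh\|}{\sqrt{j!}},\qquad\ell=\lceil2\sqrt{r\lambda}\,\rceil,\qquad M=\Big\lfloor\frac r{\nu\ell}\Big\rfloor,\qquad x_t=\Big(\sum_{j\le t\ell}a_j(u)^2\Big)^{1/2}.$$
The sequence $(x_t)_{t\ge0}$ is nondecreasing and bounded by $1$, and $x_0=\|u\|$.

*Decay of the two parts.* Fix $1\le t\le M$, put $J=t\ell$ and $s=\nu J\le r$, and split $u=p+w$ by Lemma 3.3. In terms of the squares $a_j^2$, the ratio of factorials in (10) becomes $\prod_{i=j}^{j'-1}\rho_i$, where
$$\rho_i=\frac{\nu J-i}{(\nu-1)(i+1)}.$$
We have $\rho_i\le J/(i+1)$ for $i\ge J$, and $\rho_i\ge J/(i+1)$ for $i<J$. If $J\le j\le j+b\le s$, then
$$\prod_{i=j}^{j+b-1}\rho_i\le\prod_{i=1}^b\Big(1-\frac i{J+i}\Big)\le e^{-b^2/(2r)}.$$
If $2\le b\le j\le J$, then, since $2J\le r$,
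$$\prod_{i=j-b}^{j-1}\rho_i^{-1}\le\prod_{i=0}^{b-1}\Big(1-\frac iJ\Big)\le e^{-b^2/(2r)}.$$
Also $e^{-(i\ell)^2/(4r)}\le\eta^i$ for integers $i\ge1$, and $a_j(p)=0$ for $j>s$. Thus (10) gives
$$a_{j+i\ell}(p)\le2\eta^i\,a_j(p)\quad(j\ge J,\ i\ge1),\qquad a_{j-\ell}(w)\le2\eta\,a_j(w)\quad(\ell\le j\le J). \tag{12}$$

*A recurrence inequality.* Since $\langle u,p\rangle_*=0$, inequality (9) gives
$$\|p\|_*^2=-\langle w,p\rangle_*\le4\eta\sum_ja_j(w)\,a_j(p)\le4\eta\sum_ja_j(u)\,a_j(p)+4\eta\|p\|_*^2.$$
Split the last sum into the block $j\le J+\ell$, numbered $i=0$, and the blocks $J+i\ell<j\le J+(i+1)\ell$ for $i\ge1$. By (12) and the Cauchy–Schwarz inequality, block $i$ contributes at most $2\eta^ix_{t+i+1}\|p\|_*$. Since $4\eta\le1/2$, we obtain
$$\|p\|_*\le16\sum_{i\ge1}\eta^i\,x_{t+i}.$$
The second part of (12) now yields
$$x_{t-1}\le\|p\|_*+\Big(\sum_{j\le J-\ell}a_j(w)^2\Big)^{1/2}\le\|p\|_*+2\eta\,(x_t+\|p\|_*)\le22\sum_{i\ge1}\eta^i\,x_{t+i}. \tag{13}$$

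*Solution of the recurrence.* Let $\tau=\eta^{1/4}\le1/5$. We claim that $x_t\le\tau^{M-t}$ for all $t\ge0$. For $t\ge M$ this follows from $x_t\le1$. If the claim holds at all indices at least $t$, where $1\le t\le M$, then (13) gives
$$x_{t-1}\le22\,\tau^{M-t}\,\frac{\tau^3}{1-\tau^3}\le\tau^{M-t+1}.$$
Hence $\|u\|=x_0\le e^{-\lambda M/4}$. Finally $\ell\le3\sqrt{r\lambda}$, so $r/(\nu\ell)\ge\sqrt{r/\lambda}/(3\nu)\ge1$ by (4). Thus $M\ge\sqrt{r/\lambda}/(6\nu)$, which proves the theorem. □

## 4 Forgetting of remote observations

Theorem 3.1 provides a polynomial in all past observations. To make the ensemble size independent of time, we show that a bounded window suffices. Assumption A or B holds in this section, and $n$ is fixed.

Let $\Xi_0=W_0$ and $\Xi_k=(W_k,V_k)$. For $0\le t\le n$, set
$$\mathcal F_t=\sigma(\Xi_0,\dots,\Xi_t),\qquad\mathcal G_t=\sigma(X_t,\Xi_{t+1},\dots,\Xi_n).$$
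Both $X_n$ and $Y_{t+1:n}$ are $\mathcal G_t$-measurable.

### 4.1 Decorrelation of the hidden states

**Lemma 4.1** *Let $\rho=B/\sqrt{1+B^2}<1$. If $U$ is a square integrable $\mathcal G_t$-measurable vector and $0\le\ell\le t$, then*
$$\|\mathbb E[U\mid\mathcal F_{t-\ell}]-\mathbb EU\|_2\le\rho^\ell\,\|U\|_2.$$

**Proof.** It suffices to treat bounded scalar $U$. Write $\mathbb E[U\mid\mathcal F_t]=g(X_t)$, and let $\zeta=f_t(X_{t-1})$ and $v(z)=\mathbb Eg(z+W_t)$. Then $\mathbb E[U\mid\mathcal F_{t-1}]=v(\zeta)$. Since $\nabla v(z)=\mathbb E[g(z+W_t)W_t]$, Bessel's inequality gives $\operatorname{Var}g(z+W_t)\ge|\nabla v(z)|^2$. The Poincaré inequality and Lemma 2.1 give $\operatorname{Var}v(\zeta)\le B^2\,\mathbb E|\nabla v(\zeta)|^2$. By the decomposition of the variance,
$$\operatorname{Var}g(X_t)\ge(1+B^{-2})\operatorname{Var}v(\zeta).$$
Iterating $\ell$ times proves the lemma. □

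### 4.2 Truncation of polynomials in time

Identify a polynomial $\chi\in\mathcal P_r$ with the variable $\chi(Y_{1:n})$. The Hermite expansion in $V$ and the Poincaré inequality give, respectively,
$$\|\nabla\chi\|_2\le\sqrt r\,\|\chi\|_2,\qquad\|\chi\|_2^2\le|\mathbb E\chi|^2+B^2\|\nabla\chi\|_2^2. \tag{14}$$
In the manner of [1], we use the mean derivatives as coordinates. Put $[\chi]^2=\sum_{j\le r}|\mathbb E\nabla^j\chi|^2$. Iterating (14) gives
$$C^{-1}\|\chi\|_2\le[\chi]\le C\|\chi\|_2. \tag{15}$$
Here and in the rest of this section, $C$ depends only on $r$ and $\Lambda$.

By (15), the numbers $\mathbb E\,\partial^a\chi$, for multi-indices $|a|\le r$, form a system of linear coordinates on $\mathcal P_r$. Define $R_s\chi$ by keeping the coordinates for which $a$ involves only times in $\{s+1,\dots,n\}$, including $a=0$, and setting the others to zero. The $R_s$ are nested orthogonal projections for the norm $[\,\cdot\,]$. A derivative of $R_s\chi$ in a variable of time at most $s$ has all its coordinates equal to zero. Hence $R_s\chi$ depends only on $Y_{s+1:n}$.

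**Lemma 4.2** *Let $\chi$ be a vector-valued polynomial of degree at most $j\le r$, with $R_s\chi=0$ for some $s\ge0$. If $U$ is $\mathcal G_t$-measurable and $t\ge s+j\ell$, with $\ell\ge1$, then*
$$|\mathbb E[\chi\cdot U]|\le C\rho^\ell\,\|\chi\|_2\,\|U\|_2.$$

**Proof (by induction on $j$).** We iterate the Gaussian covariance identity, as is done for cumulants in [14]. The hypothesis gives $\mathbb E\chi=0$, which settles $j=0$. For $j\ge1$, let $t'=t-\ell$. Lemma 4.1 gives
$$|\mathbb E[\chi\cdot\mathbb E[U\mid\mathcal F_{t'}]]|\le\rho^\ell\|\chi\|_2\|U\|_2.$$
The remainder $\bar U=U-\mathbb E[U\mid\mathcal F_{t'}]$ is a function of $X_{t'}$ and $\Xi'=\Xi_{t'+1:n}$, centered in $\Xi'$. Let $\mathcal N$ be the operator that multiplies Hermite terms of degree $i$ in $\Xi'$ by $i$, and let $\Psi=\partial_{\Xi'}\mathcal N^{-1}\bar U$. Then $\Psi$ is $\mathcal G_{t'}$-measurable, $\|\Psi\|_2\le\|U\|_2$, and
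$$\mathbb E[\chi\cdot\bar U]=\mathbb E[\partial_{\Xi'}\chi\cdot\Psi]=\mathbb E[\chi'\cdot U'].$$
Here $\chi'$ is the gradient of $\chi$ in the variables of times $t'+1,\dots,n$, and $U'=(\partial_{\Xi'}Y_{t'+1:n})\Psi$.

The variable $U'$ is $\mathcal G_{t'}$-measurable, with $\|U'\|_2\le B\|U\|_2$. The polynomial $\chi'$ has degree at most $j-1$ and norm at most $\sqrt r\,\|\chi\|_2$. It satisfies $R_s\chi'=0$ because $t'\ge s$. Since $t'\ge s+(j-1)\ell$, the induction hypothesis applies. □

**Proposition 4.3** *For $r\ge1$ and $\delta>0$, there is $T=T(\Lambda,r,\delta)$ with the following property. Let $F$ be a square integrable function of $X_n$, and let $\psi$ be its orthogonal projection onto the polynomials of degree at most $r$ in $Y_{1:n}$. Then*
$$\inf_{p\in\mathcal P_r}\|\psi-p(Y_{n-T+1:n})\|_2\le\delta\,\|F\|_2.$$

**Proof.** Let $\|F\|_2=1$ and $T=Mr\ell$, with positive integers $M,\ell$ to be chosen. If $n\le T$ there is nothing to prove. Otherwise let $s_i=n-ir\ell$ for $0\le i\le M$. The $M$ polynomials $(R_{s_{i+1}}-R_{s_i})\psi$ are orthogonal projections of $\psi$ for $[\,\cdot\,]$, onto mutually orthogonal spaces. By (15), there is a pair $t=s_i$, $s=s_{i+1}$ such that
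$$\|R_s\psi-R_t\psi\|_2\le C/\sqrt M.$$
The variable $U=F-R_t\psi$ is $\mathcal G_t$-measurable, and $\|U\|_2\le C$. Since $F-\psi$ is orthogonal to $\mathcal P_r$,
$$\|\psi-R_t\psi\|_2^2=\mathbb E[(\psi-R_s\psi)\,U]+\mathbb E[(R_s\psi-R_t\psi)\,U]\le C\rho^\ell+C/\sqrt M,$$
where Lemma 4.2 bounds the first term. Choose $\ell$ and $M$ so that the right side is at most $\delta^2$, and take $p=R_t\psi$. □

## 5 Accuracy of the weighted ensemble

### 5.1 Sampling error

The next lemma is the leave-one-out argument of [7]. It applies because the truth and the free elements are exchangeable.

**Lemma 5.1** *Let $2<q\le\infty$ and $\phi(X_n)\in\mathbb L^q$. Then*
$$\|\mu_n^N(\phi)-\mu_n(\phi)\|_2\le\inf_{p\in\mathcal P_r}\|\mu_n(\phi)-p(y^0)\|_2+3\Big(\frac DN\Big)^{\frac12-\frac1q}\|\phi(X_n)-\mathbb E\phi(X_n)\|_q.$$

**Proof.** The weights sum to one, so we may assume that $F^i=\phi(X_n^i)$ is centered. For $0\le i\le N$, let
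$$\widehat F^i=(1-h_{ii})\sum_{j\ne i}h_{ij}F^j,\qquad E^i=F^i-\sum_jh_{ij}F^j.$$
Then $F^i-\widehat F^i=(1-h_{ii})E^i+h_{ii}(2-h_{ii})F^i$. Since $(1-h)^2+h(2-h)=1$, the Cauchy–Schwarz inequality gives
$$|F^i-\widehat F^i|^2\le|E^i|^2+2h_{ii}|F^i|^2.$$
For every $p\in\mathcal P_r$ we have $\sum_i|E^i|^2\le\sum_i|F^i-p(y^i)|^2$. Summing over $i$ and using exchangeability yields
$$\mathbb E|F^0-\widehat F^0|^2\le\mathbb E|F^0-p(y^0)|^2+2\,\mathbb E[h_{00}|F^0|^2].$$
Both $\widehat F^0$ and $p(y^0)$ are functions of $Y_{1:n}$ and of the ensemble, given which $F^0$ has conditional mean $\mu_n(\phi)$. Subtracting $\mathbb E|F^0-\mu_n(\phi)|^2$ from both sides gives
$$\mathbb E|\mu_n(\phi)-\widehat F^0|^2\le\mathbb E|\mu_n(\phi)-p(y^0)|^2+2\,\mathbb E[h_{00}|F^0|^2].$$
We have $0\le h_{00}\le1$, and $\mathbb Eh_{00}\le D/N$ because the projection has trace at most $D$. By Hölder's inequality, the last expectation is at most $(D/N)^{1-2/q}\|F^0\|_q^2$. Finally $|\mu_n^N(\phi)-\widehat F^0|\le|\frac1N\sum_{i\ge1}F^i|$, whose $\mathbb L^2$ norm is $\|F^0\|_2/\sqrt N$. The triangle inequality concludes the proof. □

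For any Lipschitz drift and fixed $m,d,n$, polynomials are dense in $\mathbb L^2$ for the law of $Y_{1:n}$. With $T=n$, the weighted ensemble therefore converges to the Bayesian filter as $r\to\infty$ and $N/D\to\infty$. The main theorem gives a rate that is uniform in dimension and time.

### 5.2 Uniform error bound

**Theorem 5.2** *For every $\Lambda\ge1$ there are $c,C>0$ with the following property. Let $0<\delta\le1/e$ and $\Delta=\log(1/\delta)$, and suppose that $\varepsilon\Delta^2\le c$. There are integers $T=T(\Lambda,\delta)$ and $r=r(\Lambda,\delta,\varepsilon)$, with*
$$r\le C\Delta\Big(1+\frac{\Delta}{\log(1/(\varepsilon\Delta^2))}\Big), \tag{16}$$
*such that for every model satisfying Assumption A or B, all $m,d,n,N\ge1$, all $2<q\le\infty$ and every measurable $\phi$ with $\phi(X_n)\in\mathbb L^q$,*
$$\|\mu_n^N(\phi)-\mu_n(\phi)\|_2\le\Big(\delta+3\Big(\frac{(Td+1)^r}N\Big)^{\frac12-\frac1q}\Big)\,\|\phi(X_n)-\mathbb E\phi(X_n)\|_q.$$

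**Proof.** We may assume that $F=\phi(X_n)$ is centered. By Lemma 2.1, the vector $Y_{1:n}$ has the form required in Theorem 3.1, with $\nu=\lceil1+\Lambda^4\rceil$ and $\alpha=4\Lambda^3\varepsilon$. Take
$$\lambda=\min\Big(7\Delta,\ \frac14\log\frac1{\varepsilon\Delta^2}\Big),\qquad r=\Big\lceil\frac{(48\,\nu\Delta)^2}\lambda\Big\rceil.$$
Then (16) holds, $r\le C\Delta^2$, and $r\ge9\nu^2\lambda$. If $c$ is small enough, then $\lambda\ge7$ and
$$(r+1)\alpha\le C\varepsilon\Delta^2\le(\varepsilon\Delta^2)^{1/2}\le e^{-2\lambda}.$$
So (4) holds. The projection $\psi$ of Proposition 4.3 is also the projection of $\mu_n(\phi)$, and Theorem 3.1 gives
$$\|\mu_n(\phi)-\psi\|_2\le e^{-2\Delta}\|F\|_2\le\tfrac12\delta\|F\|_2.$$
Proposition 4.3, applied with $\delta/2$, provides $T$ and $p\in\mathcal P_r$ such that $\|\mu_n(\phi)-p(y^0)\|_2\le\delta\|F\|_2$. Taking the largest such $T$ over $r\le C\Delta^2$ makes it depend on $\Lambda$ and $\delta$ only. Lemma 5.1 finishes the proof. □

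Three consequences are worth recording.

- For every $a>0$, the accuracy $\delta=\varepsilon^a$ is admissible once $\varepsilon$ is small enough, with $r\le C(1+a)\log(1/\delta)$.
- The choice $q=4$ covers the conditional mean in every direction. Indeed, for a unit vector $v$, the variable $v\cdot X_n$ is a $2\Lambda$-Lipschitz function of a standard Gaussian vector.
- The models of Theorem 2.2 satisfy Assumption A. Fix an admissible pair $(\varepsilon,\delta)$ with $\varepsilon\le\varepsilon_0$, take $N=\lceil(Td+1)^r/\delta^2\rceil$, and let $d\to\infty$. The weights (3) have error at most $8\delta$ on both models. With the same $N$, every EnKF-based estimator has error at least $1-o(1)$ on one of them.

### 5.3 Optimality of the exponent, and necessity of negative weights

**Proposition 5.3** *Let $m=d$, $f_k=0$ and $H_k=I$. Attach to the free ensemble any random weights $w^i$ that do not depend on the test function, and let*
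$$\mathcal E^2=\sup_{|\phi|\le1}\mathbb E\Big|\sum_{i=1}^Nw^i\phi(X_n^i)-\mu_n(\phi)\Big|^2.$$
*Then $\mathcal E^2\ge\pi^{-j}\big(1-N/\binom dj\big)$ for $1\le j\le d$. If the weights are nonnegative and sum to one, then also*
$$\mathcal E^2\ge\frac1\pi-2\sqrt{\frac{2\log N}d}.$$

**Proof.** For subsets $J\subset\{1,\dots,d\}$ of size $j$, let $\phi_J(x)=\prod_{a\in J}\operatorname{sign}x_a$. Then $\mu_n(\phi_J)=\prod_{a\in J}g(Y_{n,a})$, where $g(Y_{n,a})=\mathbb E[\operatorname{sign}X_{n,a}\mid Y_{n,a}]$. These factors are independent and centered, with variance
$$\gamma\ge\frac{(\mathbb E[Y_{n,a}\operatorname{sign}X_{n,a}])^2}{\mathbb EY_{n,a}^2}=\frac1\pi.$$
The vector $v=(\mu_n(\phi_J))_J$ is thus independent of the ensemble and satisfies $\mathbb E[vv^*]=\gamma^jI$. Its estimate $\widehat v$ lies in the span of the $N$ vectors $\Phi^i=(\phi_J(X_n^i))_J$. Hence $\mathbb E|v-\widehat v|^2\ge\gamma^j\big(\binom dj-N\big)$, and averaging over $J$ proves the first claim.

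For the second claim take $j=1$. Then $|v-\widehat v|^2\ge|v|^2-2\max_i v\cdot\Phi^i$. The $\Phi^i$ are vectors of independent signs and $|v|\le\sqrt d$, so the expected maximum is at most $\sqrt{2d\log N}$. Divide by $d$. □

Accuracy $\delta$ therefore requires $N\ge\frac12\binom dj$ whenever $\pi^{-j}\ge2\delta^2$. As $d\to\infty$, the exponent of $d$ must be at least of order $\log(1/\delta)$. This matches (16) when $\delta$ is at least a fixed power of $\varepsilon$.

## 6 Conclusion and perspectives

For weakly nonlinear stable systems, the question raised in [11] has a two-part answer in high dimension.

- Weights cannot repair the EnKF at a polynomial cost, because its correction step discards information about the model.
- Signed weights on the free ensemble approximate the Bayesian filter to all orders in the nonlinearity. The ensemble size is polynomial in the number of observations per step, and independent of time and of the state dimension.

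The positive result has limits. The dimension-free guarantee stops at $\delta=\exp(-c/\sqrt\varepsilon)$, because Lemma 3.3 is proved only for degrees below a multiple of $1/\varepsilon$. We do not know whether this restriction is necessary. The error is averaged over the observations for each fixed test function, and $\mu_n^N$ is a signed measure, so the method estimates expectations and does not produce posterior samples. The constants are far too large to recommend the method as it stands.

The most important open case is that of unstable dynamics over long horizons, where the free ensemble drifts away from the truth. Some correction of the elements then seems unavoidable, and Theorem 2.2 shows that the standard Kalman correction is not adequate in general.
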